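# HOW LARGE MUST THE CUT PARAMETER BE IN OUTER APPROXIMATION FOR PSEUDO-CONVEX POLYNOMIAL CONSTRAINTS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearizing a pseudo-convex constraint at an infeasible point can remove feasible points, unless the gradient term is multiplied by a sufficiently large parameter. We study the size of this parameter for polynomials that are pseudo-convex on the whole space. In degree at most five, one absolute constant works for all dimensions and coefficients, provided that the polynomial is not a function of a single linear form. This fails in degree six. In each fixed even degree at least eight, polynomials in $N$ variables with $O(N)$-bit coefficients can require a parameter $2^{2^{\Omega(N)}}$ on the unit ball. This is the worst possible order for strictly feasible constraints. In the same degrees, recognizing pseudo-convexity is complete for the universal theory of the reals, even for polynomials known to be quasi-convex.

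**Keywords.** Cutting plane; Mixed-integer nonlinear programming; Outer approximation; Pseudo-convexity; Quasi-convex polynomial.

## 1. Introduction

Consider the mixed-integer nonlinear program (MINLP)

$$
(\mathrm P)\quad \min\{f(x,y):\ g_i(x,y)\le 0\ (i=1,\dots,m),\ x\in X,\ y\in Y\},
$$

where $X\subseteq\mathbb R^n$ is compact and convex, $Y\subseteq\mathbb Z^p$ is finite, all functions are continuously differentiable, and $f$ is convex. Outer approximation (OA), due to Duran and Grossmann [5] and Fletcher and Leyffer [6], solves (P) when the $g_i$ are convex. It fixes $y$, solves a continuous subproblem, and adds linearizations at the solution to a mixed-integer linear master problem.

Wei, Chen and Yao [18] proposed an OA algorithm for pseudo-convex $g_i$. For a feasible assignment $y$, they multiply the gradient terms by a parameter; see also [19] for the convex case. For an infeasible assignment, they use unscaled linearizations.

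The latter cuts need a parameter too. Take $f=0$, $Y=\{-1,0\}$ and $g(y)=y^3+y+2$. The cut at $y=0$ is $2+y\le0$, and it removes the only feasible assignment. Thus Theorems 4.2 and 4.4 of [18] require a correction. The natural one is to use, at a point $z$ with $g(z)\ge0$, the cut

$$
g(z)+\alpha\nabla g(z)^T(w-z)\le0 \tag{1.1}
$$

in the variable $w$. We ask how large $\alpha$ must be.

Cuts of this form appear in the extended cutting plane methods of [20, 21], where $\alpha$ is increased adaptively. Plastria's argument [16] gives a valid parameter in terms of a Lipschitz constant and $1/\|\nabla g(z)\|$. Related inequalities define quasar-convexity [8, 10] and tilted convexity [14]. The sufficient conditions known to us give constants that depend on the function, for example through a modulus of strong quasi-convexity [12].

We obtain three results for polynomials. Quasi-convexity and pseudo-convexity always refer to the whole space.

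1. **A universal parameter.** One absolute constant makes (1.1) valid for every quasi-convex polynomial of degree at most five that is not a function of a single linear form. In particular, all these polynomials are pseudo-convex. In degree $d$, a constant depending only on $d$ suffices if the polynomial is nonconstant and of degree at most five along every direction of some plane (Theorem 3.1). We do not compute these constants.

2. **A doubly exponential parameter.** In each fixed even degree $d\ge8$, a pseudo-convex polynomial in $N$ variables with $O(N)$-bit coefficients can require $\alpha\ge2^{2^{\Omega(N)}}$ on the unit ball (Theorem 4.1). For such data, $2^{2^{O(N)}}$ suffices if the constraint is strictly feasible. The lower bound occurs in a run of OA on a MINLP of polynomial size (Theorem 5.2).

3. **Recognition.** In these degrees, deciding whether a quasi-convex polynomial is pseudo-convex is complete for the universal theory of the reals, $\forall\mathbb R$ (Theorem 4.2).

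Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] proved that recognizing quasi-convex or pseudo-convex quartics is NP-hard. Bläser, Dutta and Jindal [3] proved $\forall\mathbb R$-completeness for convexity. These results do not address the difference between quasi-convexity and pseudo-convexity, which by our first result is easy to decide for quartics.

Section 2 collects standard facts. Section 3 proves the universal bound, and Section 4 treats the higher degrees. Section 5 applies both to OA. Section 6 gives examples showing that the hypotheses are needed, and Section 7 states what remains open.

## 2. Preliminaries

Let $B$ and $S$ denote the closed Euclidean unit ball and the unit sphere. A function $g:\mathbb R^N\to\mathbb R$ is *quasi-convex* if its sublevel sets are convex. This property is preserved by affine substitutions and pointwise limits. For differentiable $g$, it gives

$$
g(w)\le g(z)\ \Longrightarrow\ \nabla g(z)^T(w-z)\le0. \tag{2.1}
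$$

A differentiable $g$ is *pseudo-convex* if $g(w)<g(z)$ implies $\nabla g(z)^T(w-z)<0$. Pseudo-convex functions are quasi-convex [13].

For differentiable quasi-convex $g$ and $D\subseteq\mathbb R^N$, call $\alpha\ge0$ *valid on $D$* if (1.1) holds for all $z,w\in D$ with $g(w)\le0\le g(z)$. Let $\alpha(g,D)$ be the least valid parameter, or $+\infty$ if there is none. By (2.1), every larger parameter is also valid. Convex functions satisfy $\alpha(g,D)\le1$.

A *ridge polynomial* has the form $q(a^Tz)$ with $q$ univariate. Equivalently, the subspace

$$
L(g):=\{v:\ v^T\nabla g\equiv0\}
$$

has codimension at most one. A quasi-convex ridge constraint is equivalent to at most two linear inequalities. Every quasi-convex polynomial of odd degree is a ridge polynomial [1, Section 4].

The next two lemmas are known; for the first, see [2, 9].

**Lemma 2.1.** *If a quasi-convex polynomial $g$ is constant on a line with direction $v$, then $v\in L(g)$.*

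*Proof.* Given $z$, choose a sublevel set containing both $z$ and the line. Being closed and convex, it contains $z+\mathbb Rv$. So the polynomial $t\mapsto g(z+tv)$ is bounded above. If it were nonconstant, it would tend to $-\infty$ at both ends, contrary to quasi-convexity. □

**Lemma 2.2.** *Let $g$ be of class $C^2$. Suppose that $v^T\nabla^2g(z)v>0$ whenever $v\ne0$ and $\nabla g(z)^Tv=0$. Then $g$ is pseudo-convex.*

*Proof.* Let $q$ be the restriction of $g$ to a line. Since $q''>0$ at every zero of $q'$, the inequality $q'(0)\ge0$ implies $q'\ge0$ on $[0,\infty)$. □

We also use a consequence of [11, Theorem 1], and a result from [17, Lemma 3.9].

**Lemma 2.3.** *Let $N,d\ge2$ and $\tau\ge1$. Let $q_0,q_1,q_2$ be polynomials in $N$ variables, of degree at most $d$, with integer coefficients bounded in absolute value by $2^\tau$. If $K=\{q_1\ge0,\ q_2\ge0\}$ is compact and $q_0>0$ on $K$, then $q_0\ge2^{-\tau d^{O(N)}}$ on $K$.*

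**Lemma 2.4.** *Deciding whether finitely many integer polynomials of degree at most two have a common zero in the unit ball is $\exists\mathbb R$-complete.*

Here $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. It contains NP, and $\forall\mathbb R$ consists of the complementary problems.

## 3. A Universal Parameter

The main observation is that a stationary point which is not a minimizer forces sixth-order flatness along a supporting line.

**Proposition 3.1.** *Let $G(u,t)$ be a quasi-convex polynomial on $\mathbb R^2$ such that*

$$
G(0,0)=0,\qquad \partial_tG(0,0)=0,\qquad G(0,-1)<0,
$$

*and $G(u,0)\ge0$ for all $u$. Then $G(u,0)=O(u^6)$ as $u\to0$.*

*Proof.* Put

$$
q(t):=G(0,t),\qquad a(u):=G(u,0),\qquad b(u):=\partial_tG(u,0).
$$

Quasi-convexity gives $q\le0$ on $[-1,0]$ and $q\ge0$ on $[0,\infty)$. Since $q'(0)=0$, it follows that $q''(0)=0$. Hence $q(t)=O(|t|^3)$.

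We may assume $a\not\equiv0$. Its vanishing order $\nu$ at zero is even, and its lowest coefficient is positive.

Choose $\rho>0$ with $G(\pm\rho,-1)<0$. Applying (2.1) to $z=(u,0)$ and $w=(\pm\rho,-1)$ gives

$$
b(u)\ge(\rho-|u|)\,|a'(u)|.
$$

Thus $b$ is nonnegative near zero and vanishes to order at most $\nu-1$. This order must be even, so it is at most $\nu-2$.

For a small fixed $\gamma>0$ and all small $u$, we have $q(\gamma|u|^{\nu/3})\le a(u)$. Applying (2.1) to $z=(u,0)$ and $w=(0,\gamma|u|^{\nu/3})$ gives

$$
\gamma|u|^{\nu/3}b(u)\le u\,a'(u).
$$

So $b$ vanishes to order at least $2\nu/3$. Therefore $2\nu/3\le\nu-2$, that is, $\nu\ge6$. □

A *low-degree plane* for a polynomial $g$ is a two-dimensional linear subspace $V$ such that $t\mapsto g(z+tv)$ is nonconstant and of degree at most five for every $z$ and every $v\in V\setminus\{0\}$.

**Theorem 3.1.** *For each $d\ge2$ there is a constant $\kappa_d\ge1$ with the following property. Let $g$ be a quasi-convex polynomial of degree at most $d$, in any number of variables, that has a low-degree plane. Then*

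$$
g(z)-g(w)\le\kappa_d\,\nabla g(z)^T(z-w)\quad\text{whenever } g(w)\le g(z). \tag{3.1}
$$

*In particular, $g$ is pseudo-convex and $\alpha(g,\mathbb R^N)\le\kappa_d$.*

*Proof.* Let $\mathcal G_d$ be the set of quasi-convex polynomials $G(u,t)$ of degree at most $d$ such that:

(a) $G(0,0)=0$, $G(0,-1)=-1$, and $G(0,t)\ge-1$ for $t\in[-1,0]$;

(b) $G(u,t)\ge0$ whenever $t\ge0$;

(c) $G(\cdot,0)$ has degree at most five, and $\max\{G(1,0),G(-1,0)\}=1$.

This set is closed and contains $u^2+t$.

It is also bounded. Indeed, $|G(0,t)|\le1$ on $[-1,0]$, so $G(0,1)\le c_d$ for some constant $c_d\ge1$. By (b), (c) and quasi-convexity, $0\le G\le c_d$ on the triangle with vertices $(\pm1,0)$ and $(0,1)$. This bounds the coefficients of $G$.

By (a) and (b), $\partial_tG(0,0)\ge0$ on $\mathcal G_d$. If equality held, Proposition 3.1 would contradict (c). Compactness therefore allows us to define

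$$
\frac1{\kappa_d}:=\min_{G\in\mathcal G_d}\partial_tG(0,0)\in(0,1].
$$

Now let $g$ have a low-degree plane $V$. By (2.1), we need only consider $g(w)<g(z)$. After a translation and a positive affine change of values, assume that $z=0$, $g(0)=0$ and $g(w)=-1$. Let $\theta\in(0,1]$ be the least positive number with $g(\theta w)=-1$.

The set $\{g<0\}$ is open, convex and nonempty, and it misses the origin. Hence some linear form $\ell$ is negative on it. Choose $v\in V\setminus\{0\}$ with $\ell(v)=0$. The polynomial $u\mapsto g(uv)$ is nonnegative and nonconstant, so we can scale $v$ to obtain $\max\{g(v),g(-v)\}=1$.

Set $G(u,t):=g(uv-t\theta w)$. Conditions (a) and (c) hold by construction. Condition (b) holds because $\ell(uv-t\theta w)\ge0$ for $t\ge0$. Consequently,

$$
\frac1{\kappa_d}\le\partial_tG(0,0)=-\theta\nabla g(0)^Tw\le-\nabla g(0)^Tw,
$$

which is (3.1). □

**Corollary 3.1.** *Every quasi-convex polynomial of degree at most five that is not a ridge polynomial is pseudo-convex and satisfies (3.1) with the absolute constant $\kappa_5$.*

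*Proof.* Choose a two-dimensional subspace $V$ with $V\cap L(g)=\{0\}$. By Lemma 2.1, it is a low-degree plane. □

**Remark 3.1.** The set $\mathcal G_d$ is semialgebraic over $\mathbb Q$, so $\kappa_d$ is computable in principle by quantifier elimination. If $g$ in Theorem 3.1 has a minimizer, taking it as $w$ in (3.1) shows that $g$ is $(1/\kappa_d)$-quasar-convex in the sense of [10].

## 4. Polynomials of Degree Eight and Higher

Fix an even integer $d\ge8$. Constants in $O(\cdot)$ may depend on $d$, except in Proposition 4.3.

**4.1. From nonnegative cubics to quasi-convex polynomials.** Define

$$
s(z):=\|z\|^2-1,\qquad h(\sigma):=\int_0^\sigma t^2(2+t)^{d/2-3}\,dt.
$$

For a polynomial $C$ of degree at most three, let

$$
G_C:=h(s)+s\,C^2.
$$

This polynomial has degree $d$, and

$$
G_C(0)\le-\tfrac13,\qquad G_C(z)=0\ \text{ and }\ \nabla G_C(z)=2C(z)^2z\quad(z\in S). \tag{4.1}
$$

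Thus $C$ prescribes the length of the gradient along one level set. The next proposition shows that quasi-convexity permits every nonnegative cubic here, after scaling.

**Proposition 4.1.** *There is a rational $\varepsilon_d\in(0,1]$, independent of $N\ge2$, with the following property. If $C$ has degree at most three, $C\ge0$ on $S$, and $|C|\le\varepsilon_d$ on $B$, then $G_C$ is quasi-convex. It is pseudo-convex if and only if $C$ has no zero on $S$.*

*Proof.* First suppose that $C>0$ on $S$ and $|C|\le\varepsilon\le1$ on $B$. We verify the hypothesis of Lemma 2.2 for small $\varepsilon$. Every line lies in a plane through the origin, so we may assume $N=2$. With $r:=1+\|z\|$, equivalence of norms on bivariate cubics gives

$$
|C(z)|=O(\varepsilon r^3),\qquad \|\nabla C(z)\|=O(\varepsilon r^2),\qquad \|\nabla^2C(z)\|=O(\varepsilon r). \tag{4.2}
$$

Let dots denote derivatives at $z$ along a unit vector $v$. Write $G=G_C$ and

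$$
A:=h'(s)+C^2\ge s^2+C^2>0.
$$

Since $\ddot s=2$, we have $\dot G=A\dot s+2sC\dot C$ and $\ddot G=2A+E$, where

$$
E=h''(s)\dot s^2+4C\dot C\dot s+2s\dot C^2+2sC\ddot C.
$$

Assume $\dot G=0$. Then

$$
|\dot s|=\frac{2|sC|}{A}\,|\dot C|\le|\dot C|. \tag{4.3}
$$

It suffices to show that $E=O(\varepsilon A)$.

*Case 1: $|s|\ge1/2$.* Both $|s|$ and $2+s$ are comparable to $r^2$. Hence $r^{d-2}=O(A)$ and $h''(s)=O(r^{d-4})$. As $d\ge8$, (4.2) and the equality in (4.3) give $\dot s=O(\varepsilon r)$. The first term of $E$ is therefore $O(\varepsilon r^{d-2})$, and the others are $O(\varepsilon r^6)$.

*Case 2: $|s|<1/2$.* Put $\rho:=(s^2+C^2)^{1/2}$, evaluated at $z$. Let $u:=z/\|z\|$, and let $u^\perp$ be a unit vector orthogonal to $u$. The function

$$
\varphi(\theta):=C(u\cos\theta+u^\perp\sin\theta)
$$

is nonnegative on $\mathbb R$, and $\varphi''=O(\varepsilon)$. Taylor's formula gives Glaeser's inequality [7],

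$$
\varphi'(0)^2\le2\varphi(0)\sup|\varphi''|.
$$

Since $\|z-u\|\le|s|\le\rho$, we have $\varphi(0)=O(\rho)$ and $\nabla C(z)^Tu^\perp=\varphi'(0)+O(\varepsilon|s|)$. Hence

$$
\big(\nabla C(z)^Tu^\perp\big)^2=O(\varepsilon\rho).
$$

By (4.3), $|v^Tu|=|\dot s|/(2\|z\|)\le|\dot C|$. Decomposing $v$ along $u^\perp$ and $u$ yields

$$
|\dot C|\le|\nabla C(z)^Tu^\perp|+O(\varepsilon)|\dot C|.
$$

For small $\varepsilon$, it follows that $\dot s^2\le\dot C^2=O(\varepsilon\rho)$. Each of $h''(s)$, $s$ and $C$ is $O(\rho)$, and $\ddot C=O(\varepsilon)$. Thus $E=O(\varepsilon\rho^2)=O(\varepsilon A)$.

We have shown that $G_C$ is pseudo-convex when $\varepsilon$ is at most a positive rational threshold depending only on $d$. Let $\varepsilon_d$ be half this threshold.

If $C\ge0$ has a zero on $S$, then $G_C$ is the limit of the pseudo-convex polynomials $G_{C+\eta}$ as $\eta\downarrow0$. So it is quasi-convex. By (4.1), that zero is a stationary point but not a minimizer, and $G_C$ is not pseudo-convex. □

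**4.2. The size of the parameter.** We next construct a cubic with a very small positive minimum. The usual device is repeated squaring, but its squared residuals have degree four. Iterating a map that preserves the sphere lets us cancel the quartic terms.

**Proposition 4.2.** *For every $k\ge1$ there is a cubic $C_0$ in $6k$ variables, with $O(k)$ monomials and rational coefficients having $O(k)$-bit numerators over the denominator $33^2$, such that*

$$
0<\min_BC_0\le2^{-2^{k+1}}.
$$

*Proof.* The quadratic map

$$
T(a,b,c):=(2ac,\ b^2+c^2-a^2,\ 2ab)
$$

satisfies $\|T(v)\|=\|v\|^2$. By polarization, its symmetric bilinear map has norm one. Therefore

$$
\|T(v)-T(v')\|\le\|v+v'\|\,\|v-v'\|. \tag{4.4}
$$

Define unit vectors $\bar v_i=(a_i,b_i,c_i)$ by $\bar v_0=(1,32,8)/33$ and $\bar v_{i+1}=T(\bar v_i)$. They satisfy

$$
4a_{i+1}=(4a_i)(2c_i),\qquad b_{i+1}=1-2a_i^2,\qquad 2c_{i+1}=4a_ib_i.
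$$

Put $\omega_i:=\max\{4a_i,2c_i\}$. By induction, all coordinates are positive, $\omega_{i+1}\le\omega_i\le1/2$, and $\omega_{i+2}\le\omega_i^2$. Thus

$$
0<a_{2k}\le2^{-2^k}.
$$

Also $a_{i+1}\le a_i/2$. With $e:=(0,1,0)$, we obtain

$$
\sum_{i\ge1}\|\bar v_i-e\|^2=4\sum_{i\ge0}a_i^2<1. \tag{4.5}
$$

For variables $u_1,\dots,u_{2k}\in\mathbb R^3$, set $v_i:=e+u_i$ and $v_0:=\bar v_0$. The polynomials

$$
\begin{aligned}
\Gamma_i&:=\|v_i-T(v_{i-1})\|^2-(\|v_{i-1}\|^2-1)^2\\
&\phantom{:}=\|v_i\|^2-2v_i^TT(v_{i-1})+2\|v_{i-1}\|^2-1
\end{aligned}
$$

have degree at most three. Define

$$
C_0:=\sum_{i=1}^{2k}40^{2k-i}\,\Gamma_i+(v_{2k})_1^2,
$$

where $(v_{2k})_1$ is the first coordinate of $v_{2k}$.

Let $(u_1,\dots,u_{2k})\in B$ and $\eta_i:=\|v_i-\bar v_i\|$, so that $\eta_0=0$. Since $\|v_i\|\le2$, both $\|T(v_i)-\bar v_{i+1}\|$ and $|\|v_i\|^2-1|$ are at most $3\eta_i$; the first bound uses (4.4). Hence

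$$
\Gamma_i\ge\tfrac12\eta_i^2-18\eta_{i-1}^2.
$$

Summing with the chosen weights gives

$$
C_0\ge\tfrac12\sum_{i=1}^{2k}\eta_i^2+(v_{2k})_1^2.
$$

The right side cannot vanish, because $a_{2k}\ne0$. By (4.5), the point $u_i=\bar v_i-e$ lies in $B$, and there $C_0=a_{2k}^2$. □

**Theorem 4.1.** *For every $k\ge1$ there is a pseudo-convex polynomial $g$ of degree $d$ in $N=6k+1$ variables, with rational coefficients of $O(k)$ bits, such that $g(0)\le-1/12$ and*

$$
\alpha(g,B)>2^{2^k}.
$$

*Proof.* Regard $C_0$ as a polynomial in $6k+1$ variables that does not depend on the last one. Divide it by a positive integer of $O(k)$ bits to obtain $C$ with $|C|\le\varepsilon_d$ on $B$. Because of the unused variable,

$$
\mu:=\min_BC=\min_SC\in\big(0,2^{-2^{k+1}}\big].
$$

By Proposition 4.1 and (4.1), $g:=G_C+1/4$ is pseudo-convex and $g(0)\le-1/12$.

Let $z\in S$ satisfy $C(z)=\mu$. For all $w\in B$ and $0\le\alpha\le2^{2^k}$, (4.1) gives

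$$
g(z)+\alpha\nabla g(z)^T(w-z)\ge\tfrac14-4\alpha\mu^2>0. \tag{4.6}
$$

The cut therefore removes the whole ball, including the feasible point $0$. □

The doubly exponential order cannot be exceeded under strict feasibility. The first step of the following proof is Plastria's argument [16].

**Proposition 4.3.** *Let $g$ be a pseudo-convex polynomial of any degree $d\ge2$ in $N\ge2$ variables, with integer coefficients bounded in absolute value by $2^\tau$, $\tau\ge1$. If $g$ takes a negative value, then $\alpha(g,B)\le2^{\tau d^{O(N)}}$.*

*Proof.* Let $\Lambda:=\max_{3B}\|\nabla g\|$, so that $\Lambda\le2^{\tau d^{O(N)}}$. By pseudo-convexity, $\nabla g$ does not vanish on $K:=\{z\in B:g(z)\ge0\}$.

Take $z\in K$ and $w\in B$ with $g(w)\le0$. Then $g(z)\le2\Lambda$, so

$$
w':=w+\frac{g(z)}{\Lambda}\frac{\nabla g(z)}{\|\nabla g(z)\|}
$$

lies in $3B$ and satisfies $g(w')\le g(z)$. Applying (2.1) to $z$ and $w'$ gives (1.1) with $\alpha=\Lambda/\|\nabla g(z)\|$. Now apply Lemma 2.3 to $\|\nabla g\|^2$ on $K$. □

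**4.3. Recognizing pseudo-convexity.** Proposition 4.1 also transfers hardness from cubics on the sphere. The lifting of quadratic forms to a cubic below follows an idea of Nesterov [15].

**Theorem 4.2.** *Consider rational polynomials of a fixed degree $d$.*

(i) *For even $d\ge8$, deciding pseudo-convexity is $\forall\mathbb R$-complete, and it remains $\forall\mathbb R$-hard for inputs promised to be quasi-convex. Under the same promise, deciding whether $\alpha(g,B)<\infty$ is $\forall\mathbb R$-hard.*

(ii) *For $d\le5$, and for odd $d$, pseudo-convexity of a quasi-convex polynomial can be decided in polynomial time.*

The odd-degree case of (ii) is already in [1].

*Proof.* (i) The definition of pseudo-convexity is a universal sentence, which proves membership.

Take an instance of Lemma 2.4 in variables $\xi$. Homogenize its equations to degree two with a variable $\xi_0$, and add the equation $\xi_0^2=\|\xi\|^2+\zeta^2$. This gives rational symmetric matrices $A_j$ such that the instance is solvable exactly when

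$$
u^TA_ju=0\ \text{ for all }j \tag{4.7}
$$

has a nonzero real solution $u=(\xi_0,\xi,\zeta)$.

Equip square matrices with the Frobenius inner product. Let $\Pi$ be the orthogonal projection onto $\{W:\langle A_j,W\rangle=0\text{ for all }j\}$. It is rational and computable in polynomial time. In the variables $(u,W)$, define

$$
C_1(u,W):=5+4\|W\|^2-16\langle W,\Pi(uu^T)\rangle.
$$

On the unit sphere, put $t=\|W\|$. Since $\|\Pi(uu^T)\|\le\|u\|^2=1-t^2$,

$$
C_1\ge5+4t^2-16t(1-t^2)=(2t-1)^2(4t+5)\ge0.
$$

If $C_1=0$, then $t=1/2$, $u\ne0$ and $\Pi(uu^T)=uu^T$, so $u$ solves (4.7). Conversely, scale a nonzero solution of (4.7) to $\|u\|^2=3/4$. Then $(u,\tfrac23uu^T)$ is a zero of $C_1$ on the sphere.

Let $C$ be $\varepsilon_dC_1$ divided by the sum of the absolute values of the coefficients of $C_1$. The polynomial $g:=G_C+1/4$ is computable in polynomial time. By Proposition 4.1, it is quasi-convex, and it is pseudo-convex exactly when the instance is unsolvable.

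In the unsolvable case, Proposition 4.3 gives $\alpha(g,B)<\infty$ after clearing denominators. In the solvable case, $g$ has a stationary point on $S$ with value $1/4$, while $g(0)<0$. Hence $\alpha(g,B)=\infty$.

(ii) Compute $L(g)$ by linear algebra. If its codimension is at least two, then $d$ is even, so $d\le5$ and Corollary 3.1 applies. Otherwise $g=q(a^Tz)$ with rational $q$ and $a$, and we may assume that $g$ is nonconstant.

A quasi-convex $q$ of odd degree is pseudo-convex exactly when $q'$ has no real zero. In even degree, the condition is that $q'$ has exactly one distinct real zero. Sturm's theorem decides both conditions. □

## 5. The Outer Approximation Algorithm

**5.1. Subproblems and the algorithm.** Suppose that the $g_i$ in (P) are pseudo-convex. Let $P(y)$ denote (P) with $y$ fixed. When $P(y)$ is infeasible, we follow [18] and use

$$
F(y):\quad\min\Big\{\sum_{i\in I}\max\{g_i(x,y),0\}:\ g_i(x,y)\le0\ (i\notin I),\ x\in X\Big\},
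$$

where $I\subseteq\{1,\dots,m\}$ is chosen so that $F(y)$ is feasible.

As in [18], we assume that the subproblems are calm at their solutions. We use only the resulting multiplier rule [4, Proposition 6.4.4]. At a subproblem solution $z_j=(x_j,y_j)$, it provides $\lambda_i\ge0$, with $\lambda_i=0$ when $g_i(z_j)<0$, such that

$$
\Big(\lambda_0\nabla_xf(z_j)+\sum_{i=1}^m\lambda_i\nabla_xg_i(z_j)\Big)^T(x-x_j)\ge0\quad(x\in X). \tag{5.1}
$$

For $P(y_j)$, we have $\lambda_0=1$. For $F(y_j)$, we have $\lambda_0=0$, and $\lambda_i=1$ whenever $g_i(z_j)>0$.

**Algorithm OA($\alpha$).** Choose $y_0\in Y$, and set $j=0$ and $U=+\infty$.

1. If $P(y_j)$ is feasible, let $z_j$ be a solution. Replace $U$ by $\min\{U,f(z_j)\}$ and add the cut $f(z_j)+\nabla f(z_j)^T(w-z_j)\le\theta$. Otherwise, let $z_j$ be a solution of $F(y_j)$.
2. For each $i$ with $g_i(z_j)\ge0$, add the cut $g_i(z_j)+\alpha\nabla g_i(z_j)^T(w-z_j)\le0$.
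3. If no $(w,\theta)$ with $w\in X\times Y$ and $\theta<U$ satisfies all cuts, stop. Return the best feasible point found, or report infeasibility if $U=+\infty$.
4. Otherwise choose such a pair, with least $\theta$ if an objective cut is present. Let $y_{j+1}$ be its integer part, increase $j$, and return to Step 1.

Cuts for strictly satisfied constraints are omitted, since they are not needed for termination. The following proof is the usual one [6, 18], with the validity of the cuts now ensured.

**Theorem 5.1.** *Under the assumptions above, let $\alpha>0$ satisfy $\alpha\ge\alpha(g_i,X\times Y)$ for all $i$. Then OA($\alpha$) solves (P), or correctly reports infeasibility, within $|Y|$ iterations.*

*In particular, $\alpha=\kappa_d$ works if every nonconvex $g_i$ is a polynomial of degree at most $d$ with a low-degree plane. The absolute constant $\kappa_5$ works if every nonconvex $g_i$ is a non-ridge polynomial of degree at most five.*

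*Proof.* Suppose that $w=(x,y_j)$ and $\theta$ satisfy the cuts from iteration $j$, with $x\in X$. Multiply the constraint cuts by $\lambda_i$ and add them.

If $P(y_j)$ is infeasible, (5.1) gives $\sum_i\max\{g_i(z_j),0\}\le0$, a contradiction. If it is feasible, (5.1) gives $\nabla_xf(z_j)^T(x-x_j)\ge0$, so $\theta\ge f(z_j)\ge U$. Thus no assignment is repeated.

Every feasible $w$ satisfies all cuts with $\theta=f(w)$. At termination, therefore, no feasible point has value below $U$. The last assertions follow from Theorem 3.1 and Corollary 3.1. □

**5.2. A small instance that needs a large parameter.** The point at which the cut fails in Theorem 4.1 can be the solution of a feasibility subproblem.

**Theorem 5.2.** *Fix an even $d\ge8$. For every $k\ge1$ there is a feasible instance of (P), satisfying the assumptions of Section 5.1, with*

$$
X=B\subseteq\mathbb R^{6k+1},\qquad Y=\{0,1\},\qquad f=0,
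$$

*and $O(k)$ polynomial constraints of degree at most $d$ with $O(k)$-bit coefficients, for which the following holds. Started at $y_0=1$, with all constraints in $I$, OA($\alpha$) reports infeasibility whenever $0<\alpha\le2^{2^k}$.*

*Proof.* Take $C$, $\mu$ and $g$ from the proof of Theorem 4.1, and put $R:=C-2^ds$. Write each of the $O(k)$ terms of $R$ as $24abc$, where $a,b,c$ are rational affine functions, possibly constant. The four functions

$$
a+b+c,\qquad a-b-c,\qquad b-a-c,\qquad c-a-b
$$

sum to zero, and their cubes sum to $24abc$. Hence

$$
R=\sum_j(\ell_j^3+\ell_j)
$$

for $O(k)$ affine functions $\ell_j$ with $O(k)$-bit coefficients.

Choose an $O(k)$-bit integer $M>\max_j\max_B|\ell_j|$, and let $\psi(t):=t^3+t+M^3+M$. The constraints of the instance are

$$
g(x)\le0,\qquad \psi\big(\ell_j(x)-2M(1-y)\big)\le0\quad\text{for all }j.
$$

The new constraints are pseudo-convex because $\psi'>0$. On $B$, they all hold when $y=0$ and all fail when $y=1$. Thus $(0,0)$ is feasible and $P(1)$ is infeasible. The problem $P(0)$ is calm because its objective is constant, and $F(1)$ is calm because it has no functional constraints.

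Up to an additive constant, the objective of $F(1)$ is $\max\{g,0\}+R$. On $B$ we have $s\le0$ and $|G_C|\le(2^{d/2-3}+1)|s|$. Therefore

$$
\max\{g,0\}+R\ge\tfrac14+C+|s|\ge\tfrac14+\mu.
$$

The value $1/4+\mu$ is attained exactly at the points of $S$ where $C=\mu$. So every solution of $F(1)$ is such a point. By (4.6), the cut for $g$ removes all of $X\times Y$, and the algorithm stops with $U=+\infty$. □

**Remark 5.1.** Theorem 5.2 concerns the size of the parameter, not the complexity of (P). The point-dependent choice $\Lambda/\|\nabla g(z)\|$ from Proposition 4.3 remains valid on this instance, but it is doubly exponentially large at the subproblem solution.

## 6. Examples

The first example shows that scaling is necessary even in the class of Corollary 3.1.

**Example 6.1.** Let

$$
g(x,y)=(x^2+y^2)^2+x^2+y-\varepsilon y^2.
$$

Its Hessian is positive definite outside the disc $x^2+y^2\le\varepsilon/2$. On this disc, as $\varepsilon\downarrow0$, the gradient tends uniformly to $(0,1)$ and the Hessian to $\operatorname{diag}(2,0)$. By Lemma 2.2, $g$ is pseudo-convex for small $\varepsilon>0$. It is coercive, so it is not a ridge polynomial.

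For $z=(0,t)$, $w=(0,0)$ and small $t>0$, we have $g(w)=0<g(z)$ and

$$
g(z)+\nabla g(z)^T(w-z)=\varepsilon t^2-3t^4>0.
$$

Hence the parameter $1$ is not valid.

The second example tests the hypotheses of Theorem 3.1.

**Example 6.2.** For $\delta>0$, let $g=\sigma^3+\delta\sigma+1$, where $\sigma$ is one of the convex functions below. Each $g$ is pseudo-convex. At the listed points, $g(z)=1$ and $g(w)=-\delta$, which gives the last column.

| $\sigma(x,y)$ | $z$ | $w$ | Lower bound on $\alpha(g,B)$ |
|---|---|---|---|
| $y$ | $(0,0)$ | $(0,-1)$ | $1/\delta$ |
| $y+x^2$ | $(0,0)$ | $(0,-1)$ | $1/\delta$ |
| $x^2+y^2-1$ | $(0,1)$ | $(0,0)$ | $1/(2\delta)$ |

The first row shows that ridge polynomials must be excluded. The second shows that one low-degree direction cannot replace a plane. The third shows that degree five cannot be replaced by six.

## 7. Conclusions

For non-ridge pseudo-convex polynomials of degree at most $d$, a cut parameter independent of the coefficients and the dimension exists exactly when $d\le5$. In each fixed even degree at least eight, the parameter can require exponentially many bits, and distinguishing pseudo-convexity from quasi-convexity is $\forall\mathbb R$-complete.

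We have not determined the best universal constant. In degree six, we have shown that no universal constant exists. Whether polynomially many bits suffice in that degree, and how hard the recognition problem is there, remain open.
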